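# The price of integrating a score: score models versus energy models

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution can be fitted in Fisher divergence through an unnormalized log-density (an *energy model*) or through an unconstrained vector field (a *score model*). We determine how much accuracy is lost by insisting on the former. If one-way functions exist, there is an efficiently samplable, Gaussian-smoothed distribution on $\mathbb R^d$ with a polynomial-size score model of $L^2$ error $d^{-1/2+\delta}$, on which every polynomial-size energy model has error at least $\sqrt d/\log d$. This is nearly the error of the zero function. Conversely, such a separation implies that one-way functions exist. We also show that the gap cannot be much larger. Any score model can be integrated into a normalizable energy model, with no data and no mixing assumption. For data of radius $R\sqrt d$ and a computational budget $Q$, the error grows by a factor $O(d\log R/\log Q)$. This factor is optimal up to a constant: unconditionally for black-box methods, and for all energy models if exponentially secure pseudorandom generators exist.

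## 1 INTRODUCTION

We study whether estimating an unnormalized density is harder than estimating its score. Score matching (Hyvärinen, 2005) applies to both tasks. One can fit a scalar function $f$ and use $\nabla f$ as the score, as in kernel exponential families (Sriperumbudur et al., 2017). One can also fit a vector field directly, as a denoising autoencoder does (Alain and Bengio, 2014).

Sutherland et al. (2018) compare these approaches. In favor of the first, they observe that a directly learned field need not be a gradient, that integrating it accumulates error, and that the result may not be normalizable. The same choice now arises for deep generative models. Energies are wanted for Metropolis corrections and for composing models (Du et al., 2023), but have tended to perform worse than unconstrained scores (Thornton et al., 2025). Since the true score is a gradient, it is natural to blame any such gap on architecture or training (Salimans and Ho, 2021).

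We show that the gap can be intrinsic, and we find its worst-case size.

- Theorem 1 integrates an arbitrary field in polynomial time. For Gaussian-smoothed data it loses at most a factor $d$ in $L^2$ error.
- Theorem 2 gives a distribution on which a small score model is very accurate and every small energy model is almost useless, however it is trained. This separation is equivalent to the existence of one-way functions.
- Theorem 3 shows that the trade-off between cost and accuracy in Theorem 1 is optimal up to constants.

Section 2 gives the setting and earlier work. Section 3 describes the integration method, and Section 4 the lower bounds. Proofs are in the appendices.

## 2 SCORE MODELS AND ENERGY MODELS

The error of a field $s:\mathbb R^d\to\mathbb R^d$ for a density $p$ is
$$\mathcal E_p(s)=\Big(\int p(x)\,|s(x)-\nabla\log p(x)|^2\,dx\Big)^{1/2}.$$
The Fisher divergence is $\frac12\mathcal E_p(s)^2$. Throughout, $d\ge2$, and $c,C$ denote positive constants that may change from line to line.

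Let $\mathcal G_R$ be the class of densities of $X=Y+Z$, where $|Y|\le R\sqrt d$ and $Z\sim\mathcal N(0,I)$ is independent of $Y$. These are the targets of a denoising autoencoder at unit noise level. For them, $\mathcal E_p(s)^2$ is the excess risk of the denoiser $x+s(x)$, and the zero field has error at most $\sqrt d$.

### 2.1 Model size

We measure size by Boolean circuits, so that nothing depends on an architecture. The size of a circuit counts its inputs, outputs and gates. Numbers are in fixed-point binary, and $[x]$ is $x$ truncated to the circuit's input precision. Let $\Omega=[-d^2,d^2]^d$, which carries all but an exponentially small part of any $p\in\mathcal G_R$ with $R\le d$.

A **score model of size $S$** is a field equal to $\mathsf C([x])$ on $\Omega$ and to zero elsewhere, for a circuit $\mathsf C$ of size at most $S$.

An **energy model of size $S$** is a locally Lipschitz $f:\mathbb R^d\to\mathbb R$ with $|f(x)-\mathsf C([x])|\le1$ on $\Omega$, for a circuit $\mathsf C$ of size at most $S$. Its error is $\mathcal E_p(\nabla f)$.

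The second definition is permissive, which strengthens the lower bounds. Polynomial size includes ReLU and tanh networks, and Nyström expansions in a Gaussian kernel, with polynomially many parameters of polynomial bit length. The energies we construct satisfy more: they are explicit piecewise linear functions, and their gradients cost no more than their values.

### 2.2 Prior work

**Enforcing a gradient.** Chao et al. (2023) penalize the non-conservative part of a score network. Thornton et al. (2025) distill a score network into an energy by least squares, and Guth et al. (2025) design architectures for learning energies. These works do not address whether a small, accurate energy must exist.

**Existence without efficiency.** Admissible denoisers are generalized Bayes, and hence of gradient form (Brown, 1971). Brown (1988) studies the associated differential inequality. Halmos and Hanin (2026) attach a Schrödinger operator to a learned score, and show that its lowest eigenvalue measures the non-conservative error. The case $a=\frac12$ of our method is a resolvent version of this ground state.

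**All noise levels.** Scores that are accurate along a whole diffusion yield density estimates (Chewi et al., 2025), and learning such scores can be cryptographically hard (Song, 2024). We are given the score of one density only, and our hardness result concerns representation rather than learning.

**Generators and evaluators.** Kearns et al. (1994) separated sampling a distribution from evaluating its density. We use the familiar fact that density evaluation detects pseudorandomness. The new step is to make the density recoverable from any accurate energy while the score remains easy.

## 3 INTEGRATING A SCORE MODEL

Our method takes a soft maximum of line integrals of $s$ along random paths driven by $s$. It has an exponent $a\in(0,\frac12]$ and a base density $q_0$. We assume, for some $L\ge1$ and $D\ge0$:

**(A)** $p$ is positive and $C^2$, with $\mathbb E_p|\nabla\log p|^4\le L^4$ and $\mathbb E_p\|\nabla^2\log p\|_{\rm op}^2\le L^4$.

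**(B)** $\log q_0$ is $L$-Lipschitz, and $p\le e^Dq_0$.

Given a tolerance $\eta$, clip each coordinate of $s$ to $[-B,B]$, where $B=2L^2/(a\eta)$. Fix a small step $h$, and put $\lambda=h^3$ and $N=\lceil e^{2aD}h^{-9}\rceil$. For $y=x\pm he_i$, let
$$\omega(x,y)=s\big(\tfrac{x+y}2\big)\cdot(y-x),\qquad P(x,y)=\frac{e^{\omega(x,y)/2}}{4d}.$$
Give the remaining probability to $P(x,x)$, and set $\omega(x,x)=0$. Run the Markov chain $P$ from $x_0=x$ for $\tau$ steps, where $\Pr(\tau=k)=\lambda(1-\lambda)^k$ for $k\geq0$, and record
$$W(x)=q_0(x_\tau)\exp\Big(-\sum_{k<\tau}\omega(x_k,x_{k+1})\Big).$$

Draw lengths and driving uniform variables for $N$ independent walks, redrawing if the total length exceeds $M=N/(\lambda h)$. These draws are shared by all starting points. At each point $y$ of a uniformly shifted copy of $h\mathbb Z^d$, set
$$\hat f(y)=\frac1a\log\max\Big\{\lambda q_0(y)^a,\ \frac1N\sum_{j=1}^NW_j(y)^a\Big\}.\tag{1}$$
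Extend $\hat f$ linearly on the simplices of the Kuhn triangulation (Appendix A.2). An evaluation then needs only $d+1$ lattice values.

**Theorem 1.** *Let $s$ be any measurable field, $a\in(0,\frac12]$ and $\eta\in(0,1)$. For a suitable $h$ depending only on $d,L,a,\eta$, the function $e^{\hat f}$ is integrable, and every $p$ satisfying (A) and (B) has*
$$\big(\mathbb E\,\mathcal E_p(\nabla\hat f)^2\big)^{1/2}\le\Big(\frac1a-1\Big)\mathcal E_p(s)+\eta.$$
*Evaluating $\hat f$ and $\nabla\hat f$ at a point takes at most $e^{2aD}(dL/(a\eta))^C$ arithmetic operations and calls to $s$ and $q_0$.*

With $a=\frac12$, only $\eta$ is lost, at cost $e^D$ times a polynomial. For a kernel exponential family $p\propto e^{f_0}q_0$ with $k(x,x)\le\kappa^2$, one may take $D=2\kappa\|f_0\|_{\mathcal H}$. On $\mathcal G_R$ one may take $D=d(\log R+\frac32)$. There, $a=1/d$ gives cost polynomial in $d,R,1/\eta$ and loses a factor $d-1$. More generally:

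**Corollary 1.** *Let $2\le R\le d$, and suppose $p\in\mathcal G_R$ has a score model of size $S$ and error $\varepsilon$. For every $\eta\in(0,1)$ and $Q\ge(Sd/\eta)^C$, it has a normalizable energy model of size $Q$ and error at most*
$$\max\Big\{1,\ \frac{Cd\log R}{\log Q}\Big\}\,\varepsilon+\eta.$$

## 4 THEORY

We now show that this loss is unavoidable. Security is always against non-uniform circuits; Appendix A.3 states the cryptographic facts we use. A sequence $(p_d)$ is *samplable* if, for every $k$, polynomial-size circuits on uniform bits generate $X\sim p_d$, truncated to $\lceil k\log_2d\rceil$ binary places, to within $d^{-k}$ in total variation.

**Theorem 2.** *Fix $\delta\in(0,\frac12)$. One-way functions exist if and only if there is a samplable sequence $p_d\in\mathcal G_{\log d}$ with both of the following properties.*

1. *Some polynomial-size sequence of score models has error at most $d^{-1/2+\delta}$ for all large $d$.*
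2. *Every polynomial-size sequence of energy models has error at least $\sqrt d/\log d$ for all large $d$.*

A *black-box integrator with budget $Q$* receives a random seed and $Q$ samples from $p$. It defines a locally Lipschitz function $\hat f$, each value of which is computed from at most $Q$ adaptive queries to $s$. Its computation is otherwise unlimited.

**Theorem 3.** *Let $d$ be large, $\log d\le R\le d$ and $d\le Q\le e^{cd}$. Put*
$$\varepsilon=\frac{C\log Q}{R\sqrt d},\qquad\varepsilon'=\frac{c\,d\log R}{\log Q}\,\varepsilon.$$

1. *For every black-box integrator with budget $Q$, there are $p\in\mathcal G_R$ and $s$ with $\mathcal E_p(s)\le\varepsilon$ and $(\mathbb E\,\mathcal E_p(\nabla\hat f)^2)^{1/2}\ge\varepsilon'$.*
2. *If an exponentially secure pseudorandom generator exists, some $p\in\mathcal G_R$ has a score model of size $d^C$ and error at most $\varepsilon$, while every energy model of size $Q$ has error at least $\varepsilon'$. Here the constants depend on the generator.*

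Thus, for $d^C\le Q\le e^{cd}$, the price of integration is $\Theta(d\log R/\log Q)$.

**Proof outline.** Theorem 1 is easiest to see in a formal continuous limit, where the paths are Langevin diffusions with drift $s$, stopped at a small rate $\lambda'$. The Feynman–Kac equation gives, for $v=\nabla\hat f-s$,
$$a\operatorname{div}v+a\,s\cdot v+a^2|v|^2\le\lambda'.$$
This inequality does not involve $p$. Integrating it against any $p$, with $r=s-\nabla\log p$, gives
$$\|av+r/2\|_{L^2(p)}^2\le\tfrac14\|r\|_{L^2(p)}^2+\lambda',$$
and the factor $1/a-1$ follows. The sampling variance is controlled because $\mathbb EW$ is a probability density for every $s$. This is a fluctuation identity in the style of Jarzynski (1997), and the operators tilted by $a$ are those of Lebowitz and Spohn (1999). Appendix B carries out the argument on the lattice.

For the lower bounds, we spread $p$ along paths with a common starting region. Each path writes a short key, uses it to write a long tag, and then erases the key. Half of the tags are uniform, and half are pseudorandom functions of the key. The score is easy to approximate, because the key is visible whenever the tag moves, and the key's own coordinates carry little Fisher information. An energy, however, must stay consistent along whole paths. At their ends the density is exponentially larger at pseudorandom tags, so an accurate energy breaks the generator.

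**Remarks.** The hard distributions are worst-case constructions, and we make no claim that natural data behave like them. Theorem 1 controls Fisher divergence, so it cannot recover mixture weights that the score does not determine. We have not optimized its polynomial, and do not propose (1) as a practical algorithm.

## 5 CONCLUSION

Score models are more expressive than energy models if one-way functions exist, even though every true score is a gradient. Their advantage in $L^2$ error is at most about the dimension, and can be that large. The sharp price of integration when accurate scores are available at all noise levels remains open.

# Appendices

Appendix A collects preliminaries. Appendix B proves Theorem 1 and Corollary 1, and Appendix C proves Theorems 2 and 3. Appendix D contains an estimate for nearly harmonic functions.

## A Preliminaries

We write $\|\cdot\|$ for the norm of $L^2(\mathbb R^d)$ and $\|\cdot\|_p$ for that of $L^2(p)$, for both scalar and vector functions.

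### A.1 Gaussian-smoothed densities

For $p\in\mathcal G_R$, differentiation under the integral gives
$$\nabla\log p(X)=\mathbb E[Y\mid X]-X=-\mathbb E[Z\mid X],\qquad\nabla^2\log p(X)=\operatorname{Cov}(Z\mid X)-I.\tag{2}$$

**Lemma 1.** *For $R\ge1$, every $p\in\mathcal G_R$ satisfies (A) and (B) with $L=2\sqrt d$, $q_0(x)=(2R)^{-d}e^{-\|x\|_1/R}$ and $D=d(\log R+\frac32)$.*

*Proof.* Assumption (A) follows from (2), Jensen's inequality and $\mathbb E|Z|^4\le3d^2$. The function $\log q_0$ is $\sqrt d/R$-Lipschitz. The ratio of the $\mathcal N(y,I)$ density to $q_0$ is at most $R^d\exp(\|y\|_1/R+d/(2R^2))$, and $\|y\|_1\le Rd$. ∎

### A.2 Interpolation

We use the triangulation of Kuhn (1960). Given a lattice $\xi+h\mathbb Z^d$, write $x=y_0+ht$, with $y_0$ in the lattice and $t\in[0,1)^d$. Order the coordinates so that $t_{i_1}\ge\dots\ge t_{i_d}$, and put $y_j=y_{j-1}+he_{i_j}$. Then $x$ lies in the simplex with vertices $y_0,\dots,y_d$. The piecewise linear interpolant $\mathcal IF$ of a function $F$ is continuous, and almost everywhere
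$$\partial_{i_j}\mathcal IF(x)=\frac{F(y_j)-F(y_{j-1})}h.\tag{3}$$
The offsets $y_j-x$ have length at most $h\sqrt d$. When $\xi$ is uniform on $[0,h)^d$, their joint law does not depend on $x$. The simplices containing a given vertex have total volume $(d+1)h^d$.

### A.3 Cryptographic facts

A *one-way function* is a polynomial-size circuit family that no polynomial-size family inverts on a uniform input with non-negligible probability. The *advantage* of a test against a generator $G$ is the difference between its acceptance probabilities on $G(\text{uniform})$ and on a uniform string.

**(F1)** (Håstad et al., 1999.) If one-way functions exist, then for each $\delta\in(0,1)$ there are polynomial-size generators from $\lfloor d^\delta\rfloor$ bits to $d^2$ bits against which every polynomial-size family has advantage $o(1)$.

**(F2)** (Impagliazzo and Luby, 1989.) Suppose one-way functions do not exist. For every polynomial-size family $\Phi_d$ and every $k$, there are polynomial-size randomized circuits $A_d$ such that, for infinitely many $d$ and uniform $\xi$, the pair $(A_d(\Phi_d(\xi)),\Phi_d(\xi))$ is within $d^{-k}$ of $(\xi,\Phi_d(\xi))$ in total variation.

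An *exponentially secure pseudorandom generator* is a polynomial-size family from $n$ to $n+1$ bits against which, for some $\gamma>0$ and all large $n$, circuits of size $2^{\gamma n}$ have advantage at most $2^{-\gamma n}$. The standard iteration and hybrid argument give the following.

**(F3)** Such a family yields generators from $n$ to $d^2$ bits, of size $d^2n^C$, against which circuits of size $2^{\gamma n}-d^2n^C$ have advantage at most $d^22^{-\gamma n}$.

## B Accuracy and cost of integration (Theorem 1)

Clipping is 1-Lipschitz and moves a vector $g$ by at most $|g|^2/B$. By (A), it raises $\mathcal E_p(s)$ by at most $L^2/B=a\eta/2$. It therefore suffices to prove the theorem for the clipped field, with $\eta/2$ in place of $\eta$. For that field, write $r=s-\nabla\log p$ and $\varepsilon=\|r\|_p\le2B\sqrt d$.

Call a quantity *small* if it is at most $C(dB/a)^Ch^{1/3}$. We take $h$ to be a power of two of order $(a\eta/(dB))^C$. The exponent is chosen so that the small quantities below, including $Bh\sqrt d$, sum to less than $\eta/10$.

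Put $\psi=\sqrt p$. By (A), $\|\nabla\psi\|\le B$ and $\big\|\,\|\nabla^2\psi\|_{\rm op}\big\|\le B^2$. Hence, for every $v\in\mathbb R^d$,
$$\begin{gathered}\|\psi(\cdot+v)-\psi\|\le B|v|,\qquad\|\nabla\psi(\cdot+v)-\nabla\psi\|\le B^2|v|,\\ \|\psi(\cdot+v)-\psi-v\cdot\nabla\psi\|\le B^2|v|^2.\end{gathered}\tag{4}$$
Until the end of Appendix B.3 we ignore the redrawing of long walks.

### B.1 The population estimator

Define
$$T_av(x)=\sum_yP(x,y)e^{-a\omega(x,y)}v(y),$$
where the sum includes $y=x$. Since $\omega$ is antisymmetric, $P(x,y)e^{-\omega(x,y)}=P(y,x)$. So $T_1$ preserves integrals, and also sums over each coset of $h\mathbb Z^d$. Consequently
$$\bar q:=\mathbb EW=\sum_{k\ge0}\lambda(1-\lambda)^kT_1^kq_0$$
is a probability density. It is finite everywhere, because $q_0$ is integrable and log-Lipschitz, and so is summable on every coset.

Let $u=\mathbb EW^a\le\bar q^{\,a}$ and $F=a^{-1}\log u$. Then
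$$u=\sum_{k\ge0}\lambda(1-\lambda)^kT_a^kq_0^a=\lambda q_0^a+(1-\lambda)T_au.\tag{5}$$
For neighbors $x,y$, define the antisymmetric residual
$$z(x,y)=a\big(F(y)-F(x)-\omega(x,y)\big).$$

**Lemma 2.** *Everywhere, $|z|\le\zeta:=Cd(Bh)^{1/3}$.*

*Proof.* Let $\bar v$ denote the average of $v$ over the $2d$ neighbors. Since $|\omega|\le Bh$, for positive $v$ the function $T_av$ lies within a factor $1\pm Bh$ of $(v+\bar v)/2$. In particular, $T_aq_0^a\ge(1-2Bh)q_0^a$. Summing the series in (5) gives $\lambda q_0^a\le(\lambda+2Bh)u$. Then (5) gives $T_au/u=1+O(Bh)$, so $\bar u/u=1+O(Bh)$. Apply Lemma 6 on each coset. ∎

### B.2 Error of the discrete gradient

Let $g_i(x)=h^{-1}\big(F(x+\frac h2e_i)-F(x-\frac h2e_i)\big)$.

**Lemma 3.** $\|g-\nabla\log p\|_p\le(1/a-1)\varepsilon+\text{small}$.

*Proof.* By (5), $T_au/u-1\le\lambda/(1-\lambda)\le2\lambda$. That is,
$$\sum_{y=x\pm he_i}e^{\omega(x,y)/2}\big(e^{z(x,y)}-1\big)\le8d\lambda.\tag{6}$$
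Index each edge by its direction $i$ and midpoint $x$, and put
$$A_i=\psi(x-\tfrac h2e_i)\,e^{hs_i(x)/4},\qquad A_i'=\psi(x+\tfrac h2e_i)\,e^{-hs_i(x)/4},\qquad z_i=ah\,(g_i-s_i)(x).$$
Integrating (6) against $p$ gives
$$\sum_i\int\Big[A_i^2(e^{z_i}-1)+A_i'^2(e^{-z_i}-1)\Big]dx\le8d\lambda.$$
The bracket equals $(A_ie^{z_i/2}-A_i'e^{-z_i/2})^2-(A_i-A_i')^2$; this is a discrete Picone identity. With $t_i=2\tanh(z_i/2)$,
$$A_ie^{z_i/2}-A_i'e^{-z_i/2}=\cosh(z_i/2)\Big[\frac{A_i+A_i'}2\,t_i+A_i-A_i'\Big].$$
Since $\cosh\ge1$ and $\lambda=h^3$, we obtain, with products taken coordinatewise,
$$\Big\|\frac{A+A'}2\,\frac th+\frac{A-A'}h\Big\|\le\Big\|\frac{A-A'}h\Big\|+\sqrt{8dh}.$$

By (4) and $|s_i|\le B$,
$$\Big\|\frac{A_i+A_i'}2-\psi\Big\|\le CBh,\qquad\Big\|\frac{A_i-A_i'}h-\frac{\psi r_i}2\Big\|\le CB^2h.$$
Also $|t_i|\le\zeta$. Therefore
$$\|t/h+r/2\|_p\le\varepsilon/2+\text{small}.$$
In particular, $\|t/h\|_p\le\varepsilon+\text{small}$. As $|z_i-t_i|\le\zeta^2|t_i|$, we may replace $t$ by $z$ to get
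$$\|a(g-s)+r/2\|_p\le\varepsilon/2+\text{small}.$$
The lemma follows from the triangle inequality, $a\le\frac12$, and
$$g-\nabla\log p=\Big(g-s+\frac r{2a}\Big)-\Big(\frac1{2a}-1\Big)r.\qquad∎$$

### B.3 Final bound

**Interpolation error.** By (3), $\partial_i\mathcal IF(x)=g_i(x+v_i)$, where $|v_i|\le h\sqrt d$ and the law of $v_i$ does not depend on $x$. Changing variables,
$$\mathbb E\,\mathcal E_p(\nabla\mathcal IF)^2=\sum_i\mathbb E\,\big\|\psi(\cdot-v_i)\,g_i-2\,\partial_i\psi(\cdot-v_i)\big\|^2.$$
Lemma 2 gives $|g_i|\le B+\zeta/(ah)$. By (4), removing the translations changes each norm by a small amount. So Lemma 3 yields
$$\big(\mathbb E\,\mathcal E_p(\nabla\mathcal IF)^2\big)^{1/2}\le(1/a-1)\varepsilon+\text{small}.\tag{7}$$

**Sampling error.** Both $u$ and the maximum in (1) are at least $\lambda q_0^a$. Since $2a\le1$, Jensen's inequality gives $\mathbb EW^{2a}\le\bar q^{\,2a}$. Thus, given that $y$ is a lattice point,
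$$\mathbb E\big(\hat f(y)-F(y)\big)^2\le\frac{(\bar q(y)/q_0(y))^{2a}}{a^2\lambda^2N}.$$
For $|v|\le h\sqrt d$, Jensen's inequality and (B) give
$$\int p(x)\Big(\frac{\bar q}{q_0}\Big)^{2a}(x+v)\,dx\le\Big(\int\frac{p(x)}{q_0(x+v)}\,\bar q(x+v)\,dx\Big)^{2a}\le3e^{2aD}.$$
Now $\lambda^2N\ge e^{2aD}h^{-3}$, and the shift is independent of the walks. By (3),
$$\mathbb E\|\nabla\hat f-\nabla\mathcal IF\|_p^2\le12dh/a^2.$$
Together with (7), this proves the error bound without redrawing.

**Cost and integrability.** By Markov's inequality, the total length is at most $M$ with probability at least $1-h$. Conditioning on this event multiplies the mean squared error by at most $1/(1-h)$, which changes its square root by a small amount.

An evaluation simulates at most $(d+1)M$ steps, where $M\le2e^{2aD}h^{-13}$, and each step calls $s$ at $2d$ points. Each step changes $\log W$ by at most $2Bh\le1$. So $|\hat f-\log q_0|\le M$ on the lattice, and $|\hat f-\log q_0|\le M+1$ everywhere. Hence $e^{\hat f}$ is integrable. This proves Theorem 1. ∎

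### B.4 Proof of Corollary 1

Use Lemma 1 and Theorem 1, with tolerance $\eta/2$ and $a=\min\{\frac12,\frac{\log Q}{4D}\}$. Then $e^{2aD}\le\sqrt Q$, and $1/a-1$ is at most the stated factor.

Carry out the arithmetic to $b$ binary places, storing weights by their logarithms. Since $h$ is a power of two, the truncated inputs to $s$ are computed exactly from finitely many digits of the shift. At any given vertex, the simulated walks agree with the exact ones except with probability $M^C2^{-b}$. When they agree, the computed value is within $M^C2^{-b}$ of (1). It is always within $3M$ of (1). By (3), taking $b=C\log M$ changes the root mean squared error of the interpolant by at most $\eta/2$.

Fix an outcome of the randomness whose error is at most this root mean square. The resulting interpolant is within a bounded distance of $\log q_0$, and is $M^C$-Lipschitz. It is evaluated by a circuit of size $M\,(Sd\log M)^C$, which is at most $Q$ when $Q\ge(Sd/\eta)^C$. ∎

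## C Separation of the two model classes (Theorems 2 and 3)

### C.1 The distribution

Let $d$ be large, $\log d\le R\le d$ and $1\le n\le d/100$. Let $G$ be any map from $n$ bits to $d^2$ bits. Put
$$n'=n+1,\quad K=d-1-n',\quad\ell=\frac{R\sqrt d}8,\quad\sigma=\frac\ell{\sqrt{n'}},\quad\rho=\big\lceil20\sqrt{\log d}\,\big\rceil.$$
Let $m$ be the largest power of two with $\rho m\le R/8$. For large $d$, we have $m\ge R^{1/3}$ and $\rho\le\sigma\le\ell$. We read the first $K\log_2m$ output bits of $G$ as a point of $\{0,\dots,m-1\}^K$.

Split $x=(x_c,x_k,x_t)\in\mathbb R\times\mathbb R^{n'}\times\mathbb R^K$ into a *clock*, a *key* and a *tag*. Draw independently:

- $\Theta$ with density $w(\theta)=\frac27\sin^2(\pi\theta/7)$ on $[0,7]$;
- $\Sigma=(\Sigma_0,\dots,\Sigma_n)$ uniform on $\{\pm1\}^{n'}$;
- $\Xi$ with density $b(\xi)=\prod_j\cos^2(\pi\xi_j/2)$ on $[-1,1]^{n'}$;
- $U$ uniform on $\{0,\dots,m-1\}^K$, and $Z\sim\mathcal N(0,I_d)$.

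The Fisher information of $w$ is below 1, and that of each coordinate of $\Xi$ is $\pi^2$. Also $w\ge\frac1{20}$ on $[1,6]$.

Set $V=G(\Sigma_1,\dots,\Sigma_n)$ if $\Sigma_0=1$, and $V=U$ otherwise. Let $\alpha$ equal 0 on $[0,1]\cup[6,7]$ and 2 on $[2,5]$. Let $\beta$ equal 0 on $[0,3]$ and 1 on $[4,7]$. Extend both linearly across the gaps. Define
$$Y=\big(\ell\Theta,\ \ \sigma(\alpha(\Theta)\Sigma+\Xi),\ \ \rho\beta(\Theta)V\big),\qquad X=Y+Z,$$
and let $p$ be the density of $X$. Since $|Y|^2\le(49+9+1)\ell^2\le R^2d$, we have $p\in\mathcal G_R$.

If $G$ has polynomial size, the resulting sequence is samplable, by numerically inverting one-dimensional distribution functions.

### C.2 An accurate score model

**Lemma 4.** *There is a score model with $\mathcal E_p(s)\le Cn/(R\sqrt d)$ that uses one evaluation of $G$ and $d^C$ further gates.*

*Proof.* Write $x'=(x_c,x_t)$, and let $\mathcal M=\{x:2.5\le x_c/\ell<4.5\}$. For a sign vector $\varsigma$, let $E_\varsigma=\{2<\Theta<5,\ \Sigma=\varsigma\}$. Set $s_k=0$ everywhere, and
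$$(s_c,s_t)(x)=\begin{cases}\mathbb E[Y'\mid X'=x',\,E_{\operatorname{sign}(x_k)}]-x',&x\in\mathcal M,\\[2pt]\big(0,\ \rho\operatorname{round}(x_t/\rho)-x_t\big),&x\notin\mathcal M.\end{cases}$$

The event $\mathcal B=\{\|Z\|_\infty\ge\rho/2\}$ has probability at most $2d^{-49}$. Outside $\mathcal B$, two implications hold:

- if $X\in\mathcal M$, then $E_{\operatorname{sign}(X_k)}$ occurs;
- if $X\notin\mathcal M$, then $\Theta\notin[3,4]$ and $Y_t=\rho\operatorname{round}(X_t/\rho)$.

We bound the four contributions to $\mathcal E_p(s)^2$.

*Key.* Integration by parts in $\Xi$ gives $\nabla_k\log p(X)=\sigma^{-1}\mathbb E[\nabla\log b(\Xi)\mid X]$. The contribution is at most $\pi^2n'/\sigma^2=\pi^2n'^2/\ell^2$.

*Clock and tag inside $\mathcal M$.* Given $E_\varsigma$, the key $X_k$ is independent of $(X',Y')$. So for $\varsigma=\operatorname{sign}(x_k)$, the conditional mean defining $s$ equals $\mathbb E[Y'\mid X=x,E_\varsigma]$. This differs from $\mathbb E[Y'\mid X=x]$ by at most
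$$2R\sqrt d\,\Pr(E_\varsigma^c\mid X=x)\le2R\sqrt d\,\Pr(\mathcal B\mid X=x).$$
By (2), the contribution is at most $d^{-20}$.

*Tag outside $\mathcal M$.* The rounded value equals $Y_t$ outside $\mathcal B$, and is always within $|Z|+\rho\sqrt d$ of it. By (2), Jensen's inequality and Cauchy–Schwarz, the contribution is at most $d^{-20}$.

*Clock outside $\mathcal M$.* Given $(\Sigma,U)$, the pair $(\Theta,Y_k)$ has the compactly supported Lipschitz density $w(\theta)\,\sigma^{-n'}b(y/\sigma-\alpha(\theta)\Sigma)$. Integrating by parts in $\theta$ at fixed $y$ gives
$$\ell\,\partial_c\log p(X)=\mathbb E\Big[\frac{w'(\Theta)}{w(\Theta)}-\alpha'(\Theta)\,\Sigma\cdot\nabla\log b(\Xi)+\rho\beta'(\Theta)\,V\cdot Z_t\ \Big|\ X\Big].$$
The coordinates of $\nabla\log b(\Xi)$ are independent and centered, so the first two terms have second moment at most $Cn$. On $\{X\notin\mathcal M\}$, the third term is at most $\ell|Z|\mathbf 1_{\mathcal B}$ in absolute value. The contribution is at most $Cn/\ell^2+d^{-20}$.

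Since $n/\ell\ge d^{-3/2}$, these bounds give $\mathcal E_p(s)\le Cn/\ell$.

It remains to compute $s$. Given $\Theta$ and $\Sigma$, the tag coordinates are independent, and each takes at most $m$ values. The conditional mean is therefore a ratio of two one-dimensional integrals against $w(\theta)\,d\theta$, with integrands computable in polynomial time. On $\Omega$, the log-likelihood and the conditional means given $\theta$ are $d^C$-Lipschitz in $(\theta,x)$. A partition into $d^C$ intervals, weighted by their $w$-masses, thus gives accuracy $d^{-10}$.

Truncating $x$ to $C\log d$ places changes a case distinction, sign or rounding with probability at most $d^{-30}$, and the field is bounded by $d^3$ on $\Omega$. Setting it to zero off $\Omega$ has exponentially small effect. None of these changes affects the bound. ∎

### C.3 Accurate energies detect pseudorandomness

For a tag $v$, define the endpoint
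$$x[v]=(6\ell,\ \sigma\Xi,\ \rho v)+Z.$$
Write $V^+=G(\Sigma_1,\dots,\Sigma_n)$.

**Lemma 5.** *If $f$ is locally Lipschitz and $\mathcal E_p(\nabla f)\le\varepsilon_*:=\sqrt d\,\log R/(1200R)$, then*
$$\Pr\big(f(x[V^+])>f(x[U])+2\big)\ge0.9-o(1),$$
*uniformly in $G$, $n$ and $R$.*

*Proof.* We first compare the true densities at the two endpoints.

The density of $\rho U+Z_t$ is at most $m^{-K}$, because translates of the standard normal density by $\rho\mathbb Z$ sum to at most $(2\pi)^{-1/2}+1/\rho\le1$. Also $\int p\,dx_t\le1$ everywhere, since this marginal is a mixture of standard Gaussians. Hence $\mathbb E\,p(x[U])\le m^{-K}$. By Markov's inequality, with probability $1-o(1)$,
$$\log p(x[U])\le d-K\log m.$$

Next, take an independent copy $\tilde Y$ of $Y$, and consider the event
$$\tilde\Sigma=(1,\Sigma_1,\dots,\Sigma_n),\qquad\tilde\Theta\in[6,6+1/R],\qquad\|\tilde\Xi-\Xi\|_\infty\le1/R.$$
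Its conditional probability is at least $2^{-n'}(c/R)(c/R^3)^{n'}$. On it, $|\tilde Y-x[V^+]|\le\sqrt d+|Z|$. So when $|Z|\le2\sqrt d$, which has probability $1-o(1)$,
$$\log p(x[V^+])\ge-Cd-(3n'+1)\log R.$$
We have $K\ge0.98d$, $3n'+1\le0.04d$, $\log m\ge\frac13\log R$ and $R\to\infty$. Therefore, with probability $1-o(1)$,
$$\log p(x[V^+])-\log p(x[U])\ge\Gamma:=\tfrac14d\log R.\tag{8}$$

Now let $H=f-\log p$. Let $x^\pm(\theta)$ be the value of $X$ when $\Theta=\theta$ and $\Sigma_0=\pm1$, with all other variables shared. Both curves have speed at most $3\ell$, and
$$x^+(1)=x^-(1),\qquad x^+(6)=x[V^+],\qquad x^-(6)=x[U].$$
The curves are translated by $Z$. By the theorems of Rademacher and Fubini, $H$ is almost surely differentiable at almost every point of each. Using $w\ge\frac1{20}$ on $[1,6]$,
$$\mathbb E\,\big|H(x[V^+])-H(x[U])\big|\le3\ell\sum_\pm\int_1^6\mathbb E|\nabla H(x^\pm(\theta))|\,d\theta\le120\,\ell\,\mathbb E|\nabla H(X)|.$$
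The right side is at most $120\ell\varepsilon_*=\Gamma/20$. So the difference exceeds $\Gamma/2$ with probability at most $0.1$. Combining this with (8) proves the lemma. ∎

Lemma 5 gives a **test** for $G$. On input $v$, draw $(\Xi,Z,U)$, evaluate $f$ at $x[v]$ and $x[U]$ to within 1, and accept if the first value is strictly larger. A uniform $v$ is accepted with probability at most $\frac12$, by symmetry. If $\mathcal E_p(\nabla f)\le\varepsilon_*$, then $V^+$ is accepted with probability at least $0.9-o(1)$.

Suppose further that $f$ is an energy model of size $Q$. By averaging, we can fix $(\Xi,Z,U)$, with $\|Z\|_\infty\le d$, so that the advantage is at least $\frac14$. Every $x[v]$ then lies in $\Omega$. Its truncation is the integer vector $(0,0,\rho v)$ plus a constant. Thus:

**(∗)** *An energy model of size $Q$ and error at most $\varepsilon_*$ yields a circuit of size $CQ+d^C$ with advantage at least $\frac14$ against $G$.*

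### C.4 Proof of Theorem 3

In both parts we take $n=O(\log Q)$, which is at most $d/100$ when $Q\le e^{cd}$. Lemma 4 then gives error at most $\varepsilon$. We choose the constant $c$ so that $\varepsilon'\le\varepsilon_*/4$.

For part 2, use (F3) with $n=\lceil C\log Q\rceil$. Circuits of size $CQ+d^C$ then have advantage below $\frac14$, and (∗) applies.

For part 1, let $n=\lceil\log_2(100Q)\rceil$, and let $G$ be a uniformly random function. Suppose the integrator has root mean squared error below $\varepsilon_*/4$ for every $G$. Its error is then at most $\varepsilon_*$ with probability at least $\frac{15}{16}$. So the test, run with $\hat f$, has advantage greater than $0.3$.

Generating the samples and evaluating $\hat f$ twice uses at most $3Q$ evaluations of $G$. On a uniform input, these evaluations are independent of the generator's seed. The experiments with inputs $V^+$ and uniform $v$ can be coupled to agree unless that seed is queried. Hence the advantage is at most $3Q2^{-n}\le0.03$, a contradiction. ∎

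### C.5 Proof of Theorem 2

**One-way functions imply the separation.** Take $R=\log d$, $n=\lfloor d^\delta\rfloor$, and $G$ from (F1). Lemma 4 gives property 1. For large $d$ we have $\varepsilon_*\ge\sqrt d/\log d$, so (∗) gives property 2.

**The separation implies one-way functions.** Suppose there are none, and let $p=p_d\in\mathcal G_{\log d}$ be samplable. We construct polynomial-size energy models with error $o(1)$ for infinitely many $d$, contradicting property 2.

Let $h\in[d^{-5}/2,d^{-5}]$ be a power of two. Put
$$\Pi(y)=\Pr\big(X\in y+[0,h)^d\big),\qquad F(y)=\log\big(h^{-d}\Pi(y)\big).$$
By (2), $\|\nabla^2\log p\|_{\rm op}\le d^3$ everywhere. Within distance 1 of $\Omega$, we also have $|\nabla\log p|\le d^3$ and $|\log p|\le d^6$.

The gradient of $F$ is a weighted average of $\nabla\log p$ over a cell. By (3), each $\partial_i\mathcal IF(x)$ is therefore an average of $\partial_i\log p$ over points within $2h\sqrt d$ of $x$. So, interpolating on $h\mathbb Z^d$,
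$$|\nabla\mathcal IF-\nabla\log p|\le2hd^4\le2/d.$$

We approximate $\Pi$ by the extrapolation argument of Impagliazzo and Levin (1990). Let $y(\xi)$ be a polynomial-size sampler for the distribution $\Pi$ on $h\mathbb Z^d$, accurate to $d^{-k}$ in total variation. Discarding points outside $\Omega$, we may assume its output has at most $d^2$ bits. Apply (F2) to
$$\Phi(\xi,i)=\big(i,\ \text{the first }i-1\text{ bits of }y(\xi)\big).$$
For infinitely many $d$, the inverter lets us approximately sample each bit given its predecessors, and hence estimate its conditional probability by repetition. By Markov's inequality, all of these estimates have additive error at most $d^{-k/3}$, except with probability $Cd^{2-k/2}$.

All the true conditional probabilities of the realized bits exceed $d^{-40}$, except with probability $d^{-38}$. Likewise, for large $k$, the sampler's probability of $y$ is within a factor $1\pm d^{-40}$ of $\Pi(y)$, except with probability $d^{-38}$. Take $k$ large, multiply the estimates, and fix the coins by averaging. This gives a polynomial-size circuit $\tilde F$ with
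$$|\tilde F-F|\le d^{-30}\quad\text{outside a set of $\Pi$-probability at most }d^{-30}.$$

Clip $\tilde F$ to $[-d^6,d^6]$, and set it to zero at lattice points farther than 1 from $\Omega$. Then $f=\mathcal I\tilde F$ is a polynomial-size energy model with $|\nabla f|\le4d^{11.5}$.

Call a vertex *bad* if $|\tilde F-F|>d^{-30}$ there. On a simplex meeting $\Omega$ with vertex $y$, we have $p\le2h^{-d}\Pi(y)$. By Appendix A.2, the probability that $X$ lies in $\Omega$ and its simplex has a bad vertex is at most $2(d+1)d^{-30}$. This event and $\{X\notin\Omega\}$ contribute $o(1)$ to $\mathcal E_p(\nabla f)^2$. Elsewhere, (3) gives $|\nabla f-\nabla\mathcal IF|\le2\sqrt d\,d^{-30}/h$. Hence $\mathcal E_p(\nabla f)=o(1)$. ∎

## D Auxiliary results

The following is a quantitative Liouville theorem for positive functions on the lattice.

**Lemma 6.** *Let $v:\mathbb Z^d\to(0,\infty)$, and let $\bar v$ be its average over the $2d$ neighbors. If $|\bar v/v-1|\le\delta$ everywhere, with $0<\delta\le1$, then $|\log(v(y)/v(x))|\le6d\,\delta^{1/3}$ for all neighbors $x,y$.*

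*Proof.* Take $x=0$ and $t=\delta^{-2/3}$. Let $N_e$ be independent Poisson variables of mean $t$, indexed by the $2d$ signed unit vectors, and put $S=\sum_eN_e\,e$. This is a simple random walk stopped after a Poisson number of steps with mean $2dt$. The hypothesis therefore gives, for all $y$,
$$e^{-2dt\delta}\,v(y)\le\mathbb E\,v(y+S)\le e^{2dt\delta}\,v(y).\tag{9}$$

Shifting the Poisson index shows that
$$\mathbb E[N_{-e}\,v(S)]=t\,\mathbb E\,v(S-e),\qquad\mathbb E\Big[\frac{v(S)}{N_{-e}+1}\Big]\le\frac1t\,\mathbb E\,v(S+e).$$
Define $\vartheta_e=\mathbb E\,v(S+e)/\mathbb E\,v(S)+1/t$. By Cauchy–Schwarz,
$$\big(\mathbb E\,v(S)\big)^2\le\mathbb E\big[(N_{-e}+1)\,v(S)\big]\ \mathbb E\Big[\frac{v(S)}{N_{-e}+1}\Big],$$
so $\vartheta_e\vartheta_{-e}\ge1$. In particular, each opposite pair sums to at least 2.

The hypothesis also gives $\sum_e\vartheta_e\le2d(1+\delta+1/t)$. Hence, for each $e$,
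$$2+(\log\vartheta_e)^2\le\vartheta_e+\vartheta_e^{-1}\le\vartheta_e+\vartheta_{-e}\le2+2d(\delta+1/t)\le2+4d\,\delta^{2/3}.$$
By (9),
$$\log\frac{v(e)}{v(0)}\le\log\vartheta_e+4dt\delta\le6d\,\delta^{1/3}.$$
Exchanging the two points gives the reverse inequality. ∎
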